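# Online Plug-and-Play Reconstruction with Limited Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

The online plug-and-play algorithm PnP-SGD alternates a denoiser with a gradient step on a randomly selected component of the data. We ask how much randomness this selection needs. We consider averaged denoisers and smooth convex components whose gradients stay within $\nu$ of their mean, and we measure the mean squared fixed-point residual over $t$ iterations with step $\gamma$. Independent sampling contributes $O(\gamma^2\nu^2)$ to this quantity, and with a proximal denoiser every order does as well. For general averaged denoisers, we show that $\kappa$-wise independent sampling, $\kappa\ge3$, loses a factor of order $\sqrt{t/\kappa}$ in the worst case. Almost every generator that expands $M$ random indices into $t$ loses at least order $\sqrt{t/M}$ on some denoiser. These lower bounds use at least $4t^4$ components. We then give an explicit generator that does much better, for every image size and number of components. It loses $O(t^\delta)$ with $O(\log t)$ random indices, for any fixed $\delta>0$, and it loses $O(\log^2t)$ with $t^{o(1)}$ random indices.

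## 1. Introduction

An image $x\in\mathbb R^n$ is often recovered from a large dataset by minimizing $d(x)+r(x)$, where $r$ is a regularizer and
$$d(x)=\frac1I\sum_{i=1}^I d_i(x)$$
averages the misfits of $I$ groups of measurements. Plug-and-play priors (PnP) [2] substitute a denoiser for the proximal operator of $r$. Sun, Wohlberg, and Kamilov [1] introduced an online version, PnP-SGD, which reads only a few components per iteration. Their analysis needs an averaged denoiser, but not the Jacobian symmetry used in [3] to obtain an objective function.

The stated condition on the gradient estimate in [1] is that it be unbiased with bounded variance. The argument also relies on each sample being independent of the entire past, so a run of $t$ iterations consumes at least $t$ independent indices. This paper asks whether that much randomness is needed. Under a uniform bound on the gradient errors (Assumption 1), a proximal denoiser needs none. We make two contributions for the remaining averaged denoisers.

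- We determine the cost of limited independence. If every $\kappa\ge3$ indices are independent, the noise term grows by at most order $\sqrt{t/\kappa}$. This is attained when $t/\kappa$ is large and $I\ge4t^4$ is a power of two. In the same regime, almost every generator with a short seed fails in a similar way.

- We give an explicit sampler that avoids this cost. It evaluates a random polynomial at the digits of the iteration counter. With $t^{o(1)}$ random indices, it retains the guarantee for independent sampling up to a factor $O(\log^2t)$ in the noise term.

## 2. Background

### 2.1 Online plug-and-play

A denoiser $\mathsf D$ is *$\theta$-averaged*, for $\theta\in(0,1)$, if $(\mathsf D-(1-\theta)\mathsf{Id})/\theta$ is nonexpansive. For each pair of points, that condition is equivalent to
$$\|\mathsf Dz-\mathsf Dz'\|^2+\frac{1-\theta}{\theta}\|(z-\mathsf Dz)-(z'-\mathsf Dz')\|^2\le\|z-z'\|^2; \tag{1}$$
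see [4, Proposition 4.35]. The goal is a fixed point of $\mathsf P(x)=\mathsf D(x-\gamma\nabla d(x))$.

> **Algorithm 1: PnP-SGD [1], without momentum**
>
> **input:** a deterministic $x^0$, a step $\gamma$, and indices $i_1,\dots,i_t$
>
> **for** $k=1,\dots,t$: $\quad z^k\leftarrow x^{k-1}-\gamma\nabla d_{i_k}(x^{k-1}),\qquad x^k\leftarrow\mathsf D(z^k)$

We use one component per iteration, since a minibatch can be regarded as one component of a larger family. As in [1], accuracy is measured by
$$\mathcal E_t=\mathbb E\Big[\frac1t\sum_{k=1}^t\|x^{k-1}-\mathsf P(x^{k-1})\|^2\Big].$$

### 2.2 Sampling with limited randomness

The indices are *$\kappa$-wise independent* if any $\kappa$ of them are independent and uniform. A *generator with seed length $M$* is a map from $\{1,\dots,I\}^M$ to $\{1,\dots,I\}^t$, applied to a uniformly random seed.

Later work on online PnP [5] and on stochastic nonexpansive iterations [6–9] assumes independent samples, martingale-difference errors, or a Markov chain. For martingale errors, Tamizholi *et al.* [8] obtain rates that are sharp up to logarithms. None of these assumptions covers a short seed, which the past indices may reveal completely. Arbitrary gradient errors and general sample orders have been analyzed when an objective function is available [10, 11]. We know of no earlier analysis of limited independence or seed length for averaged operators.

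Our tools have several sources. Random polynomials are the classical construction of limited independence [12]. Recursive generators go back to Nisan [13] and Impagliazzo *et al.* [14], whose seed lengths grow with the memory of the computation. Here that memory is an entire image. The closest precedent is the work of Hoza *et al.* [15] on permutation branching programs of unbounded width with one accepting state, where an explicit generator outperforms a random one. We find the same phenomenon for nonlinear averaged iterations. Our lower bound uses two standard devices: slow rotations, as in [8], and extension of an operator from finitely many points [16, 17].

## 3. Limited Independence

This section gives matching bounds for $\kappa$-wise independent sampling.

**Assumption 1.**

(a) Each $d_i$ is convex with an $L$-Lipschitz gradient, and $\gamma\in(0,1/L]$.

(b) $\mathsf D$ is $\theta$-averaged.

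(c) $\mathsf P$ has a fixed point $x^*$. We write $R=\|x^0-x^*\|$.

(d) For some $\nu>0$, we have $\|\nabla d_i(x)-\nabla d(x)\|\le\nu$ for all $i$ and $x$.

Conditions (a)–(c) are those of [1]. Condition (d) is stronger than the variance bound in [1], because it applies to every $i$. It holds for Huber losses with arbitrary measurement matrices, and for least-squares losses with a common measurement matrix.

We first record two cases in which little or no randomness is needed. Part (a) is a standard estimate for inexact proximal gradient steps.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(a) If $\mathsf D=\mathsf{prox}_{\gamma r}$ for a proper, closed, convex $r$, then every index sequence gives $\mathcal E_t\le8R^2/t+10\gamma^2\nu^2$.*

*(b) If $\mathsf D$ is affine and the $d_i$ are quadratic, then pairwise independent indices give the same $\mathcal E_t$ as independent ones.*

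*Proof.* See Appendix 6.2.

For a general averaged denoiser, the bound depends on the order of independence.

**Proposition 2.** *Under Assumption 1, let the indices be $\kappa$-wise independent with $3\le\kappa\le t$. Then*
$$\mathcal E_t\le\frac2{1-\theta}\left[\frac{R^2}t+32\,\gamma^2\nu^2\sqrt{\frac t\kappa}\,\right].$$

*Proof.* See Appendix 6.3.

Taking $\kappa=t$ gives the benchmark $O(R^2/t+\gamma^2\nu^2)$ for independent sampling. The next result shows that the square root cannot be improved, even for a run that starts at a solution.

**Proposition 3.** *For every $\theta\in(0,1)$ there are $c,C>0$ with the following property. Let $L,\nu>0$, $\gamma\in(0,1/L]$, $M\ge1$, and $t\ge CM$, and let $I\ge4t^4$ be a power of two.*

*For all but a fraction $2/t^2$ of the generators with seed length $M$, there is an instance of Assumption 1, with $n=I$, least-squares components, and $x^0=x^*$, on which*
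$$\mathcal E_t\ge c\,\gamma^2\nu^2\sqrt{t/M}.$$
*If $M=2\kappa$, such an instance also exists for some generator whose output is $\kappa$-wise independent.*

*Proof.* See Appendix 6.4.

Thus no order of independence $\kappa=o(t)$ recovers the benchmark uniformly over instances. In the construction, the iterate identifies the seed during the first half of the run. The denoiser then rotates the iterate so that the remaining gradient errors add coherently. Each seed needs its own linear map, and these maps fit into one averaged operator because different seeds use few common components.

The denoiser is built from the generator, but does not depend on the seed that is drawn. The constants are not optimized, and the result makes no prediction about a particular practical denoiser.

## 4. Polynomial Sampler

We now give a generator in which many seeds agree over long stretches of the run. An averaged denoiser cannot separate the corresponding trajectories quickly, and this limits what it can extract about future indices.

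Choose a base $Q\ge2$, a depth $h\ge1$ with $Q^h\ge t$, and a degree $q\ge1$. We need a finite commutative ring $\mathbb K$ with elements $\alpha_0,\dots,\alpha_{Q-1}$ whose pairwise differences are invertible. We also need a map $\pi:\mathbb K\to\{1,\dots,I\}$ with fibers of equal size.

If $I\ge Q$ is a prime power, take the field with $I$ elements. For any other $I\ge2$, let $e=\lceil\log_2Q\rceil$ and take the product of the fields of orders $I_1^e,I_2^e,\dots$, where $I=I_1I_2\cdots$ is the factorization into coprime prime powers. This ring has $I^e$ elements.

> **Algorithm 2: Polynomial sampler**
>
> Draw $F\in\mathbb K[X_1,\dots,X_h]$ uniformly among polynomials of degree at most $q$ in each variable.
>
> **for** each $k$: let $k_1,\dots,k_h$ be the base-$Q$ digits of $k-1$, most significant first, and set $i_k\leftarrow\pi(F(\alpha_{k_1},\dots,\alpha_{k_h}))$.

The seed length is $(q+1)^h$ when $I\ge Q$ is a prime power, and at most $(q+1)^h\lceil\log_2Q\rceil$ in general.

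**Proposition 4.** *Under Assumption 1, PnP-SGD with the indices of Algorithm 2 satisfies*
$$\mathcal E_t\le\frac2{1-\theta}\left[\frac{R^2}t+6\,Qh\,t^{1/2^q}\,\gamma^2\nu^2\right].$$

*Proof.* See Appendix 6.5.

Two choices of parameters illustrate the trade-off.

**Corollary 1.** *Consider Proposition 4 with $t\ge4$.*

*(a) Fix $\delta\in(0,1]$, and take $h=\lceil2/\delta\rceil$, $q=\lceil\log_2h\rceil$, and $Q=\lceil t^{1/h}\rceil$. The seed length is $O_\delta(\log t)$, or $O_\delta(1)$ if $I\ge Q$ is a prime power, and*
$$\mathcal E_t\le\frac2{1-\theta}\left[\frac{R^2}t+12h\,t^\delta\gamma^2\nu^2\right].$$

*(b) Take $Q=\lceil\log_2t\rceil$, $h=\lceil\log_Qt\rceil$, and $q=\lceil\log_2\log_2t\rceil$. The seed length is $t^{o(1)}$, and*
$$\mathcal E_t\le\frac2{1-\theta}\left[\frac{R^2}t+12\lceil\log_2t\rceil^2\gamma^2\nu^2\right].$$

In the regime of Proposition 3, almost every generator with either of these seed lengths loses a factor of at least $t^{1/2-o(1)}$.

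## 5. Conclusion

Once the denoiser need not be proximal, the accuracy of PnP-SGD depends on the joint law of its indices. Under Assumption 1, $\kappa$-wise independence with $\kappa\ge3$ has a worst-case cost of order $\sqrt{t/\kappa}$. A structured generator has only polylogarithmic cost with $t^{o(1)}$ random indices. We have not determined the sharp cost when $I$ is small relative to $t$, or whether a seed of length $o(t)$ can give a constant factor. The extension from condition (d) to a variance bound also remains open.

## 6. Appendix

### 6.1 Preliminaries

Write $\varepsilon=\gamma\nu$, $\mathsf G_i=\mathsf{Id}-\gamma\nabla d_i$, and $\mathsf G=\mathsf{Id}-\gamma\nabla d$. These maps are $1/2$-averaged [4], and $\|\mathsf G_ix-\mathsf Gx\|\le\varepsilon$. In particular,
$$\|x^k-\mathsf P(x^{k-1})\|\le\varepsilon. \tag{2}$$

In the rest of this subsection, each $i_k$ is uniform. For a set $A$ of times, let $i_A=(i_j)_{j\in A}$ and define
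$$v_k(A)=\mathbb E\big\|z^k-\mathbb E[z^k\mid i_A]\big\|^2,\qquad b_k(A)=\big(v_k(A)-v_k(A\cup\{k\})\big)^{1/2},$$
with $v_0=0$. Enlarging $A$ cannot increase $v_k(A)$. Put
$$\bar b=\frac1t\sum_{k=1}^tb_k(\emptyset),\qquad V=\max_{k\le t}v_k(\emptyset).$$

Let $\mathcal H(A,J)$ be the space of $\mathbb R^n$-valued functions of $i_{A\cup J}$ with conditional mean zero given $i_A$. The $L^2$ projection of $z^k$ onto this space has squared norm $v_k(A)-v_k(A\cup J)$.

**Lemma 1.** *If $i_{J_1},\dots,i_{J_m}$ are pairwise conditionally independent given $i_A$, and $J=\bigcup_aJ_a$, then*
$$\sum_{a}\big(v_k(A)-v_k(A\cup J_a)\big)\le v_k(A)-v_k(A\cup J).$$

*Proof.* The spaces $\mathcal H(A,J_a)$ are mutually orthogonal subspaces of $\mathcal H(A,J)$. Apply Bessel's inequality. ∎

**Lemma 2.** *If $i_k$ is independent of $i_A$, then*
$$v_k(A)\le v_{k-1}(A)+2\varepsilon b_k(A)\qquad\text{and}\qquad b_k(\emptyset)\le b_k(A).$$
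*Consequently, $V\le2\varepsilon t\bar b$.*

*Proof.* Let $\bar x=\mathbb E[x^{k-1}\mid i_A]$. We have $\mathbb E\|x^{k-1}-\bar x\|^2\le v_{k-1}(A)$. For $k=1$ both sides vanish. For $k\ge2$, compare $\bar x$ with the approximation $\mathsf D(\mathbb E[z^{k-1}\mid i_A])$ and use nonexpansiveness.

The vector $\xi=\mathsf G_{i_k}\bar x-\mathsf G\bar x$ has norm at most $\varepsilon$. By independence, it belongs to $\mathcal H(A,\{k\})$. Since $\mathsf G_{i_k}$ is nonexpansive,
$$v_{k-1}(A)\ge\mathbb E\|z^k-\mathsf G\bar x-\xi\|^2\ge\mathbb E\|z^k-\mathsf G\bar x\|^2-2\mathbb E\langle z^k,\xi\rangle\ge v_k(A)-2\varepsilon b_k(A).$$
The second claim follows from $\mathcal H(\emptyset,\{k\})\subseteq\mathcal H(A,\{k\})$. Summing the first claim with $A=\emptyset$ bounds $V$. ∎

**Lemma 3.** *We have $\mathcal E_t\le\frac2{1-\theta}\big[R^2/t+2\varepsilon\bar b+4\varepsilon^2\big]$.*

*Proof.* Let $z^*=\mathsf Gx^*$ and $\xi_k=\mathsf G_{i_k}x^*-z^*\in\mathcal H(\emptyset,\{k\})$. Set
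$$a_k=(x^{k-1}-z^k)-(x^*-\mathsf G_{i_k}x^*),\qquad a_k'=(z^k-x^k)-(z^*-x^*).$$
Applying (1) to $\mathsf G_{i_k}$ and to $\mathsf D$ gives
$$\|z^k-z^*-\xi_k\|^2\le\|x^{k-1}-x^*\|^2-\|a_k\|^2,$$
$$\|x^k-x^*\|^2\le\|z^k-z^*\|^2-\tfrac{1-\theta}\theta\|a_k'\|^2.$$
We also have $\mathbb E\langle z^k-z^*,\xi_k\rangle\le\varepsilon b_k(\emptyset)$ and
$$(1-\theta)\|a_k+a_k'\|^2\le\|a_k\|^2+\tfrac{1-\theta}\theta\|a_k'\|^2.$$
Summing over $k$ therefore yields
$$(1-\theta)\sum_{k=1}^t\mathbb E\|a_k+a_k'\|^2\le R^2+2\varepsilon t\bar b.$$
Since $a_k+a_k'=x^{k-1}-x^k+\xi_k$, inequality (2) gives $\|x^{k-1}-\mathsf P(x^{k-1})\|^2\le2\|a_k+a_k'\|^2+8\varepsilon^2$. The claim follows. ∎

### 6.2 Proof of Proposition 1

(a) The point $x^*$ minimizes $f=d+r$. Convexity, smoothness, and the optimality condition of the proximal step give, for every $u\in\operatorname{dom}r$,
$$2\gamma\big(f(x^k)-f(u)\big)\le\|x^{k-1}-u\|^2-\|x^k-u\|^2+2\varepsilon\|x^k-u\|.$$
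For $k=1$ and $u=x^*$, the right side is at most $R^2+\varepsilon^2$. For $k\ge2$ and $u=x^{k-1}$, it is at most $2\varepsilon^2-\frac12\|x^k-x^{k-1}\|^2$. Hence
$$\sum_{k=2}^t\|x^k-x^{k-1}\|^2\le2R^2+4t\varepsilon^2.$$
Combine this with (2) and $\|x^0-\mathsf P(x^0)\|\le2R$.

(b) Condition (d) forces the quadratics to have the same Hessian. Each residual is then a constant plus a sum of terms that each depend on one index. Its second moment is determined by the laws of pairs of indices. ∎

### 6.3 Proof of Proposition 2

We condition on a random set of times, which is used only in the analysis and is independent of the indices. Let $q=\kappa-2$ and $\eta=1/\sqrt{qt}$, so that $q\eta\le1$. Define laws on sets of times by
$$\mu_0=\delta_\emptyset,\qquad\mu_k=(1-\eta)\mu_{k-1}+\eta\,\delta_{\{k\}}.$$
Every singleton has probability at most $\eta$. Let $U_k$ be the expectation of $v_k(A)$ when $A$ is the union of $q$ independent draws from $\mu_k$. Then $U_0=0$ and $U_t\ge0$.

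Fix $k$. Let $A_j$ be the union of $j$ independent draws from $\mu_{k-1}$, and put
$$a_j=\mathbb E\,v_k(A_j\cup\{k\}),\qquad\beta_k^2=\mathbb E\,b_k(A_q)^2=\mathbb E\,v_k(A_q)-a_q.$$
For $1\le j\le q$, the set $A_{j-1}\cup\{k\}$ has at most $\kappa-2$ elements. Lemma 1, applied to all singletons, gives $a_{j-1}-a_j\le\eta V$.

Among $q$ draws from $\mu_k$, let $N$ be the number equal to $\{k\}$. Then $\mathbb EN=q\eta$ and $\Pr(N\ge1)\ge q\eta/2$. Given a value $N\ge1$, the expected value of $v_k$ is $a_{q-N}\le a_q+N\eta V$. Together with Lemma 2, this gives
$$\begin{aligned}U_k&\le\mathbb E\,v_k(A_q)-\tfrac{q\eta}2\beta_k^2+q\eta^2V\\&\le U_{k-1}+2\varepsilon\beta_k-\tfrac{q\eta}2\beta_k^2+V/t.\end{aligned}$$
Lemma 2 also gives $b_k(\emptyset)\le\beta_k$ and $V\le2\varepsilon\sum_k\beta_k$. Summing, we obtain
$$\frac{q\eta}2\sum_k\beta_k^2\le4\varepsilon\sum_k\beta_k.$$
By the Cauchy–Schwarz inequality and $q\ge\kappa/3$,
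$$\bar b\le\frac1t\sum_k\beta_k\le8\varepsilon\sqrt{t/q}\le14\varepsilon\sqrt{t/\kappa}.$$
Lemma 3 completes the proof. ∎

### 6.4 Proof of Proposition 3

Rescaling the image lets us assume $\varepsilon=1$.

**The components.** Identify the indices with the field $\mathbb F$ of $I$ elements, and identify $\mathbb R^I$ with $\mathbb C^{I/2}$. Assign one complex coordinate, called a pixel, to each pair $\{a,a+1\}\subset\mathbb F$. The two components in that pair are $\pm\nu$ times the real part of this pixel. Then $d=0$, $\mathsf P=\mathsf D$, and
$$z^k=x^{k-1}+e_k,$$
where $e_k$ is the signed coordinate vector selected by $i_k$. We convert these linear components to least squares at the end.

**Most generators have small overlaps.** Write $i_k=g_k(u)$ for a seed $u\in\mathbb F^M$. Choose the $g_k$ independently and uniformly, either among all functions or among all linear forms. The argument covers both choices. For $u\ne u'$ and any $j,j'$, the difference $g_j(u)-g_{j'}(u')$ is uniform, so the two indices share a pixel with probability $2/I$. The same holds for $u=u'\ne0$ and $j\ne j'$.

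Call a seed *good* if its $t$ pixels are distinct. The expected fraction of other seeds is at most $t^2/I+1/I\le1/(2t^2)$. By Markov's inequality, at least half of the seeds are good, except with probability at most $1/t^2$.

Let $\ell=15M$, and suppose that two good seeds share more than $\ell$ pixels. Each shared pixel gives a pair of times $(j,j')$, and each pair has a time in common with at most two other pairs. We can therefore select $4M+2$ pairs with disjoint sets of times. Collision events on disjoint sets of times are independent, so a union bound gives probability at most
$$I^{2M}(2t^2/I)^{4M+2}\le1/I.$$
Thus, except with probability at most $2/t^2$, at least half of the seeds are good and any two good seeds share at most $\ell$ pixels.

For linear forms with $M=2\kappa$, some $\kappa$ of the $g_k$ are linearly dependent with probability at most $(tI)^\kappa I^{-2\kappa}\le t/I$. Hence some linear generator has both properties above and $\kappa$-wise independent output.

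Fix any generator with the two properties.

**Parameters.** Let
$$m=\lfloor t/2\rfloor,\quad S=\big\lfloor10^{-3}\sqrt{\theta t/\ell}\big\rfloor,\quad\phi=\frac{2\pi S}m,\quad\lambda=1-\frac2t+\frac{\mathrm i}4\sqrt{\frac\theta t},$$
and let $\omega=\arg\lambda$. For $C$ sufficiently large, we have $S\ge1$, $m\ge t/3$, and $t\ge22/\theta$. Direct calculation then gives
$$\phi\le\tfrac18\sqrt{\theta/t},\qquad4096\,\ell S\le m,\qquad5120\,\ell\phi S/m\le1/t, \tag{3}$$
$$|\lambda|^2\le1-2/t,\qquad|\lambda|^t\ge\tfrac1{16},\qquad\tfrac14\sqrt{\theta/t}\le|1-\lambda|\le\tfrac12\sqrt{\theta/t}. \tag{4}$$

**A linear map for each good seed.** For a good seed, $e_1,\dots,e_t$ are orthonormal. So are the Fourier vectors
$$\psi_s=\frac1{\sqrt m}\sum_{j=t-m+1}^t\exp\!\big(-\mathrm i(\omega+2\pi s/m)j\big)\,e_j,\qquad s=1,\dots,S.$$
Let $W$ multiply $\psi_s$ by $\exp(2\pi\mathrm is/m)$ and fix the orthogonal complement of these vectors. It is unitary, and $\|W-\mathsf{Id}\|\le\phi$. For $0\le k\le t$, define
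$$z^k=\sum_{j=1}^k(\lambda W)^{k-j}e_j,\qquad w^k=(W-\mathsf{Id})z^k,\qquad\tau_k=\frac{\max\{0,k-t+m\}}m.$$
Both vectors are supported on the pixels of this seed. The $m\tau_k$ nonzero contributions to $\psi_s^*z^k$ all have the same phase, so
$$\tau_k\sqrt m/16\le|\psi_s^*z^k|\le\tau_k\sqrt m.$$
The entries of $\psi_s$ have modulus at most $m^{-1/2}$. Moreover, $W^{k-j}e_j-e_j$ vanishes for $j\le t-m$, and otherwise has entries of modulus at most $2S/m$. Hence
$$\|z^k\|_\infty\le1+2S\tau_k,\qquad\|w^k\|_\infty\le\phi S\tau_k. \tag{5}$$
If $\tau_k>0$, projecting onto $e_1,\dots,e_{t-m}$ and the $\psi_s$ gives
$$\|z^k\|^2\ge m(1+S\tau_k^2)/256. \tag{6}$$

**One denoiser for all good seeds.** We prescribe $\mathsf D(z^k)=\lambda Wz^k$ for every good seed and every $0\le k\le t$. Consider two such points $z,z'$, with associated $W,w,\tau$ and $W',w',\tau'$, where $\tau\ge\tau'$. Put $\Delta=z-z'$. We claim that
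$$\|Wz-W'z'\|^2\le(1+1/t)\|\Delta\|^2,\qquad\|w-w'\|\le4\phi\|\Delta\|. \tag{7}$$

This is immediate if the seeds coincide. It is also immediate if $\tau=0$, since then $w=w'=0$.

Otherwise the two seeds share at most $\ell$ pixels. By (5), $\|z\|_\infty^2\le8S(1+S\tau^2)$, so (3) and (6) give
$$\|\Delta\|^2\ge\|z\|^2-\ell\|z\|_\infty^2\ge\tfrac12\|z\|^2\ge m(1+S\tau^2)/512.$$
It follows that $\|w-w'\|\le\phi(2\|z\|+\|\Delta\|)\le4\phi\|\Delta\|$. Using unitarity, then (5) on the shared pixels, and finally (3), we get
$$\begin{aligned}\|Wz-W'z'\|^2-\|\Delta\|^2&=-2\operatorname{Re}\big(\langle w,z'+w'\rangle+\langle z,w'\rangle\big)\\&\le2\ell\phi S\tau(2+5S\tau)\\&\le10\ell\phi S(1+S\tau^2)\le\|\Delta\|^2/t.\end{aligned}$$
This proves (7).

By (3), (4), and (7), the prescribed values satisfy $\|\mathsf Dz-\mathsf Dz'\|^2\le(1-1/t)\|\Delta\|^2$ and
$$\|\Delta-(\mathsf Dz-\mathsf Dz')\|=\|(1-\lambda)\Delta-\lambda(w-w')\|\le\sqrt{\theta/t}\,\|\Delta\|.$$
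The prescription is therefore consistent and obeys (1).

Kirszbraun's theorem [16] states that a nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to all of $\mathbb R^n$. Applying it to $(\mathsf D-(1-\theta)\mathsf{Id})/\theta$ yields a $\theta$-averaged denoiser with $\mathsf D(0)=0$. On every good seed, PnP-SGD started from $x^0=x^*=0$ produces the prescribed $z^k$.

**The residual.** By (3) and (4),
$$\|z^k-\mathsf Dz^k\|\ge(|1-\lambda|-\phi)\|z^k\|\ge\tfrac18\sqrt{\theta/t}\,\|z^k\|.$$
The map $\mathsf{Id}-\mathsf D$ is $2$-Lipschitz and $\|z^k-x^{k-1}\|=1$. Using (6) and $\frac1t\sum_k\tau_k^2\ge1/9$, we obtain on every good seed
$$\frac1t\sum_{k=1}^t\|x^{k-1}-\mathsf P(x^{k-1})\|^2\ge\frac1{2t}\sum_{k=1}^t\|z^k-\mathsf Dz^k\|^2-4\ge10^{-6}\theta S-4.$$
At least half of the seeds are good, so this proves the lower bound for $C$ sufficiently large.

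Finally, add $\frac\mu2\|x\|^2$ to every component, with $0<\mu\le L$. Each component becomes a least-squares term up to a constant, while $\nu$ and the fixed point $0$ are unchanged. Since $\mathcal E_t$ is continuous in $\mu$, a sufficiently small $\mu$ preserves half of the bound. ∎

### 6.5 Proof of Proposition 4

**Independence of blocks.** A *block* is the set of times $k\le Q^h$ for which the first $j$ digits of $k-1$ are prescribed, for some $0\le j\le h$. A block that is not a singleton splits into $Q$ children. We claim that the index vectors on any $q+1$ disjoint blocks are independent.

Fix a block $J$ with prefix $(p_1,\dots,p_j)$ and at most $q$ blocks disjoint from it. Each of these prescribes a digit $p_a'\ne p_a$ at some position $a\le j$. Let $\Phi$ be the product of the corresponding factors
$$(X_a-\alpha_{p_a'})/(\alpha_{p_a}-\alpha_{p_a'}).$$
It has degree at most $q$, equals one on $J$, and vanishes on the other blocks.

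Let $F'$ be an independent uniform polynomial in $X_{j+1},\dots,X_h$, of degree at most $q$ in each variable. Then $F+\Phi F'$ has the same law as $F$ and the same values on the other blocks. Its restriction to $J$ is a uniform polynomial independent of those values. This proves the claim, and also shows that each $i_k$ is uniform.

**The potential.** Let $\mathcal F_k$ be the family of maximal blocks contained in $\{1,\dots,k\}$. It is obtained from $\mathcal F_{k-1}$ by adding $\{k\}$ and then repeatedly replacing $Q$ siblings with their parent. Every family in this process consists of at most $Qh$ disjoint blocks.

Put $p=1/(Qh)$. A *draw* from such a family returns each member with probability $p$, and returns $\emptyset$ otherwise. All draws are independent of each other and of the indices. For $0\le j\le q$, define:

- $U_{k,j}$ as the expectation of $v_k(A)$, where $A$ is the union of $j$ draws from $\mathcal F_k$;
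- $\beta_{k,j}^2$ as the expectation of $b_k(A)^2$, where $A$ is the union of $j$ draws from $\mathcal F_{k-1}$.

For $1\le j\le q$, we show that
$$U_{k,j}\le U_{k-1,j}+2\varepsilon\beta_{k,j}-p\,\beta_{k,j-1}^2. \tag{8}$$

First replace $v_{k-1}$ with $v_k$. The index $i_k$ is independent of the indices on any $q$ blocks of $\mathcal F_{k-1}$, so Lemma 2 bounds the increase by $2\varepsilon\beta_{k,j}$.

Next add $\{k\}$ to the family, changing the law of one draw at a time. Each change moves probability $p$ from $\emptyset$ to $\{k\}$. The first lowers the expectation by exactly $p\beta_{k,j-1}^2$, and the others cannot raise it.

Finally, merge siblings $J_1,\dots,J_Q$ into their parent $J$, again one draw at a time. Given the union $A$ of the other $j-1$ draws, the change is
$$p\Big[\sum_{a=1}^Q\big(v_k(A)-v_k(A\cup J_a)\big)-\big(v_k(A)-v_k(A\cup J)\big)\Big].$$
This is zero if another draw equals $J$. Otherwise $A$ is a union of at most $q-1$ disjoint blocks, and each $J_a$ is either contained in $A$ or disjoint from it. Independence of blocks and Lemma 1 show that the change is nonpositive. This proves (8).

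**Closing the recursion.** Put
$$y_j=\frac p{2\varepsilon}\Big(\frac1t\sum_{k=1}^t\beta_{k,j}^2\Big)^{1/2}.$$
Sum (8), using $U_{0,j}=0\le U_{t,j}$ and the Cauchy–Schwarz inequality. This gives $y_{j-1}^2\le y_j$ for $1\le j\le q$.

We also have $\bar b\le2\varepsilon y_0/p$ and $\beta_{k,q}^2\le V\le2\varepsilon t\bar b$. Together these imply $y_q^2\le pt\,y_0$. Therefore
$$y_0^{2^{q+1}}\le y_q^2\le t\,y_0.$$
It follows that $y_0\le t^{1/2^q}$ and $\bar b\le2\varepsilon Qh\,t^{1/2^q}$. Lemma 3 and $Qh\ge2$ give Proposition 4.

For Corollary 1(a), use $Q\le2t^{1/h}$ and $2^q\ge h$. For part (b), use $t^{1/2^q}\le2$, $h\le Q$, and $h\log(q+1)=o(\log t)$. ∎
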